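\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,enumitem}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\DeclareMathOperator{\im}{im}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\F}{\mathbb F}
\newcommand{\Sym}[1]{\mathbb S^{#1}}
\newcommand{\bpi}{\bm\Pi}
\newcommand{\calZ}{\mathcal Z}
\newcommand{\calC}{\mathcal C}
\newcommand{\calG}{\mathcal G}
\newcommand{\calS}{\mathcal S}
\newcommand{\calT}{\mathcal T}
\newcommand{\schur}{\!\mid\!}
\newcommand{\bbm}{\begin{bmatrix}}
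\newcommand{\ebm}{\end{bmatrix}}
\newcommand{\IZ}{\bbm I\\ Z\ebm}

\title{A matrix S-lemma with a rank constraint\\ and its application to data-based control}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The matrix S-lemma tells when all solutions $Z$ of one quadratic matrix inequality (QMI) satisfy a second, strict QMI. This paper answers the same question for the solutions that also obey a constraint $\rank(H_1+H_2Z)\leq k$ with $k\geq1$. We keep the assumptions of the known lemma: the first QMI describes a nonempty, possibly degenerate or unbounded matrix ellipsoid, and either this ellipsoid is bounded or the second QMI is concave. No Slater condition is needed. If $k$ exceeds the smallest rank attained on the ellipsoid, we show that the constraint has no effect. If $k$ equals that rank, the constraint amounts to one explicit quadratic inequality on vectors, together with a linear equation in degenerate cases. This gives necessary and sufficient multiplier conditions and, for rational data, a polynomial-time test. We also derive a single linear matrix inequality (LMI) that is lossless for complex $Z$. For real $Z$ it is sufficient, and it is feasible whenever the implication remains true on the ellipsoid dilated by $1+\sqrt2$. This constant is optimal over the stated class of problems, and in general no LMI is exact in the real case. The results are applied to quadratic stabilization from noisy data with prior knowledge, such as a known real eigenvalue, a known sub-block, or a low-rank deviation from a nominal model.
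\end{abstract}

\section{Introduction}

A finite set of noisy measurements rarely determines a dynamical system. A controller that comes with guarantees must therefore work for every system that could have produced the measurements. For linear systems and many common noise bounds, these systems form the solution set of a \emph{quadratic matrix inequality} (QMI). Lyapunov inequalities are QMIs in the system matrices too, so the design problem turns on whether one QMI implies another. The matrix S-lemma of \cite{vWCM} converts this implication into a linear matrix inequality (LMI). Van Waarde, Camlibel, Eising and Trentelman \cite{QMI} proved a version that needs no Slater condition and allows unbounded solution sets, and deduced a necessary and sufficient condition for data-based quadratic stabilization. Their lemma has since been extended to certain nonconvex QMIs \cite{KS} and to generalized Frobenius norm bounds \cite{HCvW}.

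In these results one quadratic inequality is all that is known about the system. Often more is known. The plant may contain an integrator, it may differ from a nominal model by a fault of low rank, or the noise may act in a few unknown directions. Each of these statements is a \emph{rank constraint} on the system matrices. Ignoring it can reduce the tolerable noise level by an arbitrarily large factor (Example~\ref{ex:gain}). Imposing it leads to a set of systems that is in general nonconvex and has empty interior, and to which the above lemmas do not apply.

This paper extends the strict matrix S-lemma of \cite{QMI} to such sets. We allow one arbitrary constraint $\rank(H_1+H_2Z)\leq k$ with $k\geq1$, and make the same assumptions on the two QMIs as \cite{QMI}; they are recalled in Proposition~\ref{p:known}. Let $k_*$ be the smallest rank that is compatible with the first QMI. The contributions are the following.
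\begin{enumerate}[leftmargin=*]
\item We give necessary and sufficient multiplier conditions for the rank-constrained implication (Theorem~\ref{t:main}). For $k>k_*$ the condition is the LMI of \cite{QMI}. For $k=k_*$ it is a finite family of matrix inequalities, bilinear in some auxiliary vectors, in which a new explicit multiplier matrix appears. For rational data the implication can be decided in polynomial time (Corollary~\ref{c:poly}).
\item For $k=k_*$ we give a single LMI that is lossless for complex matrix variables, and lossless up to a dilation by $1+\sqrt2$ for real ones (Theorem~\ref{t:lmi}). The constant cannot be lowered in that theorem (Example~\ref{ex:sharp}). Under an inertia condition, no LMI of any size is exact for real variables (Proposition~\ref{p:nolmi}).
\item We characterize informativity for quadratic stabilization under a rank prior (Theorem~\ref{t:stab}). If the data are rational and the set of systems compatible with them is bounded, the stability margin can be maximized to any accuracy in polynomial time, without the factor $1+\sqrt2$ (Proposition~\ref{p:design}).
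\end{enumerate}
All of these rest on an exact description of the pairs $(x,Zx)$ generated by rank-constrained solutions (Theorem~\ref{t:cone}). Section~\ref{s:comparison} explains which of the other ingredients are known.

Section~\ref{s:motivation} introduces the control problem. Section~\ref{s:sets} describes the rank-constrained solution sets, and Section~\ref{s:slemma} contains the S-lemmas. We return to control in Section~\ref{s:appl} and conclude in Section~\ref{s:concl}.

\subsection{Notation}
We write $\Sym n$ for the real symmetric $n\times n$ matrices, ordered in the Loewner sense, $A^\dagger$ for the Moore--Penrose inverse, $A^*$ for the conjugate transpose and $\|A\|$ for the spectral norm. The number of nonnegative eigenvalues of a Hermitian matrix $A$ is $\kappa(A)$. Empty matrices are allowed. The symbol $\F$ stands for $\R$ or $\C$. When $\F=\C$, a real subspace is identified with its complex span.

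The following notation is taken from \cite{QMI}. A matrix $N\in\Sym{q+r}$ is partitioned with $N_{11}\in\Sym q$ and $N_{22}\in\Sym r$, and $N\schur N_{22}:=N_{11}-N_{12}N_{22}^\dagger N_{21}$. We put
\begin{gather*}
\bpi_{q,r}:=\{N\in\Sym{q+r}: N_{22}\leq0,\ N\schur N_{22}\geq0,\ \ker N_{22}\subseteq\ker N_{12}\},\\
\calZ_r(N):=\Big\{Z\in\R^{r\times q}:\IZ^\top N\IZ\geq0\Big\},
\end{gather*}
and $\calZ_r^+(N)$ is defined by the corresponding strict inequality. Every $N\in\bpi_{q,r}$ factors as
\begin{equation}\label{e:factor}
N=\bbm I&0\\N_{22}^\dagger N_{21}&I\ebm^\top\bbm N\schur N_{22}&0\\0&N_{22}\ebm\bbm I&0\\N_{22}^\dagger N_{21}&I\ebm .
\end{equation}
Thus $\calZ_r(N)$ is a matrix ellipsoid with center $-N_{22}^\dagger N_{21}$, and it is compact if $N_{22}<0$. Its dilation about the center by a factor $\rho\geq1$ is $\calZ_r(N^{(\rho)})$, where
\[
N^{(\rho)}:=N+(\rho^2-1)\diag(N\schur N_{22},0).
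\]
Finally, $\Lambda:=\diag(I_q,0)\in\Sym{q+r}$.

\section{Motivation}\label{s:motivation}

Consider the system $x(t+1)=A_sx(t)+B_su(t)+w(t)$ with $x,w\in\R^n$ and $u\in\R^m$, where $A_s$, $B_s$ and $w$ are unknown. Let the columns of $X_-$, $U_-$ and $W_-$ be the states, inputs and noise samples at times $0,\dots,T-1$, and let those of $X_+$ be the states at times $1,\dots,T$. We assume that $W_-^\top\in\calZ_T(\Phi)$ for a given $\Phi\in\bpi_{n,T}$. A pair $(A,B)$ belongs to the set $\Sigma$ of systems compatible with the data if and only if $Z=\bbm A&B\ebm^\top$ lies in $\calZ_{n+m}(N)$, where
\begin{equation}\label{e:N}
N=\bbm I&X_+\\0&-X_-\\0&-U_-\ebm\Phi\bbm I&X_+\\0&-X_-\\0&-U_-\ebm^\top .
\end{equation}
This matrix belongs to $\bpi_{n,n+m}$ \cite[Sec.~5.1]{QMI}. For fixed $P>0$ and $K$, the Lyapunov inequality
\begin{equation}\label{e:lyap}
P-(A+BK)P(A+BK)^\top>0
\end{equation}
says that $Z\in\calZ_{n+m}^+(M)$ with
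\begin{equation}\label{e:M}
M=\diag\Big(P,\,-\bbm I\\K\ebm P\bbm I\\K\ebm^\top\Big).
\end{equation}
Whether \eqref{e:lyap} holds on all of $\Sigma$ is settled by the next result, which combines Theorem~4.10 and Corollary~4.13 of \cite{QMI}.

\begin{proposition}[Strict matrix S-lemma]\label{p:known}
Let $M\in\Sym{q+r}$ and $N\in\bpi_{q,r}$, and assume that $M_{22}\leq0$ or $N_{22}<0$. Then $\calZ_r(N)\subseteq\calZ_r^+(M)$ if and only if $M-\alpha N\geq\beta\Lambda$ for some $\alpha\geq0$ and $\beta>0$.
\end{proposition}

Now suppose that the true system is also known to satisfy
\begin{equation}\label{e:prior}
\rank H\bbm I\\A^\top\\B^\top\ebm\leq k
\end{equation}
for a given real matrix $H$ and integer $k$. This covers, among others, the following kinds of knowledge.
\begin{enumerate}[label=(\roman*),leftmargin=*]
\item \emph{A known eigenvalue.} With $H=\bbm-\lambda I&I&0\ebm$ and $k=n-g$, the real number $\lambda$ is an eigenvalue of $A$ of geometric multiplicity at least $g$. The eigenvectors are unknown.
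\item \emph{A low-rank change.} With $H=\bbm-Z_0&I\ebm$, the matrix $\bbm A&B\ebm$ differs from a nominal model $Z_0^\top$ by a matrix of rank at most $k$.
\item \emph{Redundant actuators.} With $H=\bbm0&0&I\ebm$ we obtain $\rank B\leq k$.
\item \emph{Noise in an unknown subspace.} With $H=\bbm X_+^\top&-X_-^\top&-U_-^\top\ebm$ we obtain $\rank W_-\leq k$. In \cite{QMI} the subspace has to be known.
\item \emph{A known sub-block.} Let $C_2\in\R^{n\times c}$ have rank $c<n$, and let $C_2^\perp$ have full row rank and kernel $\im C_2$. The equation $C_1ZC_2=Y$ is \eqref{e:prior} with
$H=\left[\begin{smallmatrix}-YC_2^\dagger&C_1\\C_2^\perp&0\end{smallmatrix}\right]$ and $k=n-c$.
\end{enumerate}
For $k=0$, \eqref{e:prior} is a linear equation in $Z$ that can be removed by substitution. Our main results are therefore stated for $k\geq1$.

\begin{definition}\label{d:inf}
The data are \emph{informative for quadratic stabilization under the prior} \eqref{e:prior} if there exist $P>0$ and $K$ such that \eqref{e:lyap} holds for every $(A,B)\in\Sigma$ that satisfies \eqref{e:prior}.
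\end{definition}

To characterize this property we need a version of Proposition~\ref{p:known} in which $Z$ is subject to a rank constraint.

\section{Sets induced by a QMI and a rank constraint}\label{s:sets}

Throughout this section $N\in\bpi_{q,r}$, the real matrix $H$ has $q+r$ columns, and $k\geq0$ is an integer. For $Z\in\F^{r\times q}$ let $\calG(Z):=\{(x,Zx):x\in\F^q\}$ be its graph. We study the sets
\begin{align*}
\calZ_r^\F(N;H,k)&:=\Big\{Z\in\F^{r\times q}:\IZ^*N\IZ\geq0,\ \rank H\IZ\leq k\Big\},\\
\calC^\F(N;H,k)&:=\bigcup\{\calG(Z):Z\in\calZ_r^\F(N;H,k)\},
\end{align*}
and omit the superscript if $\F=\R$. They depend on $H$ only through its kernel, because
\begin{equation}\label{e:rankdim}
\rank H\IZ=q-\dim\big(\calG(Z)\cap\ker H\big).
\end{equation}
Let the columns of a real matrix $S$ form a basis of
\[
\calS:=\diag(I_q,N_{22}N_{22}^\dagger)\ker H .
\]
If $N_{22}<0$, this is just $\ker H$. With $G:=S^\top NS$ we define
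\begin{equation}\label{e:defs}
k_*:=q-\kappa(G),\qquad N_H:=N-NSG^\dagger S^\top N,\qquad E:=(I-GG^\dagger)S^\top N .
\end{equation}
Note that $E=0$ whenever $G$ is nonsingular.

\subsection{Bounded sets}

A subspace is called \emph{nonnegative} for a Hermitian form if the form is nonnegative on it. We need one standard fact about such subspaces.

\begin{lemma}\label{l:extend}
Consider a Hermitian form with matrix $A$ on a finite-dimensional space over $\F$. Every nonnegative subspace is contained in a nonnegative subspace of dimension $\kappa(A)$.
\end{lemma}

\begin{proof}
Choose coordinates $(a,b,c)$ in which the form is $\|a\|^2-\|c\|^2$, so that $(a,b)$ has $\kappa(A)$ entries. On a nonnegative subspace $\mathcal W$ we have $\|c\|\leq\|a\|$. Hence $c=Ca$ on $\mathcal W$, for a linear contraction $C$ defined on the space of $a$-components of $\mathcal W$. Extend $C$ by zero on the orthogonal complement of that space. The set of all vectors $(a,b,Ca)$ is then the required subspace.
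\end{proof}

The next theorem replaces the matrix inequality and the rank constraint by conditions on a single vector.

\begin{theorem}\label{t:cone}
Let $N\in\bpi_{q,r}$ with $N_{22}<0$.
\begin{enumerate}[label=\emph{(\alph*)}]
\item $\calZ_r^\F(N;H,k)$ is nonempty if and only if $k\geq k_*$.
\item If $k>k_*$, then $\calC^\F(N;H,k)=\{z\in\F^{q+r}:z^*Nz\geq0\}$.
\item If $k=k_*$, then $\calC^\F(N;H,k)=\{z\in\F^{q+r}:z^*Nz\geq0,\ z^*N_Hz\geq0,\ Ez=0\}$.
\end{enumerate}
\end{theorem}

\begin{proof}
Nonnegativity refers to the form $N$. By \eqref{e:factor}, $\kappa(N)=q$. Since $N_{22}<0$, a nonnegative subspace meets $\{0\}\times\F^r$ only in $0$. The $q$-dimensional nonnegative subspaces are therefore exactly the graphs of the solutions of the QMI. By Lemma~\ref{l:extend}, every nonnegative subspace is contained in such a graph.

(a): By Lemma~\ref{l:extend}, the largest dimension of a nonnegative subspace of $\calS$ is $\kappa(G)$. This is then also the largest value of $\dim(\calG(Z)\cap\calS)$ over all solutions $Z$. Now use \eqref{e:rankdim}.

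In (b) and (c), both sides consist of vectors with $z^*Nz\geq0$. We fix such a vector $z$.

(b): Let $\mathcal W\subseteq\calS$ be nonnegative of dimension $\kappa(G)$, and put $\mathcal W':=\{w\in\mathcal W:z^*Nw=0\}$. The subspace $\mathcal W'+\F z$ is nonnegative, so it lies in the graph of a solution $Z$. As $\dim\mathcal W'\geq\kappa(G)-1$, the rank in \eqref{e:rankdim} is at most $k_*+1\leq k$.

(c): Suppose first that $z\in\calS$. Then $Ez=0$ and $z^*N_Hz=0$ by \eqref{e:defs}. Moreover, $\F z$ extends to a nonnegative subspace of $\calS$ of dimension $\kappa(G)$, which in turn extends to the graph of a solution. So $z$ belongs to both sides.

Suppose next that $z\notin\calS$, and let $\mathcal U:=\calS\oplus\F z$. Every subspace $\calG$ containing $z$ satisfies $\dim(\calG\cap\mathcal U)=\dim(\calG\cap\calS)+1$. Hence $z\in\calC^\F(N;H,k_*)$ if and only if $z$ lies in a nonnegative subspace of $\mathcal U$ of dimension at least $\kappa(G)+1$. By Lemma~\ref{l:extend}, this happens if and only if the form on $\mathcal U$ has at least $\kappa(G)+1$ nonnegative eigenvalues, that is, no more negative eigenvalues than $G$. In the basis of $\mathcal U$ consisting of the columns of $S$ and the vector $z-SG^\dagger S^\top Nz$, the form has the matrix
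\[
\bbm G&Ez\\(Ez)^*&z^*N_Hz\ebm .
\]
Since $Ez\in\ker G$, this matrix is unitarily similar to the direct sum of the nonsingular part of $G$ and a matrix
$\left[\begin{smallmatrix}0&e\\e^*&z^*N_Hz\end{smallmatrix}\right]$ with $\|e\|=\|Ez\|$. The latter has no negative eigenvalue if and only if $Ez=0$ and $z^*N_Hz\geq0$.
\end{proof}

\subsection{Unbounded sets}

If $N_{22}$ is singular, we project out its kernel. Let the columns of $V\in\R^{r\times\bar r}$ be an orthonormal basis of $\im N_{22}$, and put $J:=\diag(I_q,V)$ and $\bar N:=J^\top NJ$. Since $N$ annihilates $\{0\}\times\ker N_{22}$, we have $N=J\bar NJ^\top$. Also $\bar N_{22}<0$ and $\bar N\schur\bar N_{22}=N\schur N_{22}$, so $\bar N\in\bpi_{q,\bar r}$.

Let $\bar H$ be a real matrix with kernel $J^\top\ker H$. The columns of $\bar S:=J^\top S$ are a basis of this kernel, and $S=J\bar S$. With this basis, the pair $(\bar N,\bar H)$ has the same $G$ and $k_*$ as $(N,H)$, and the remaining matrices in \eqref{e:defs} are related by
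\begin{equation}\label{e:lift}
N_H=J\bar N_{\bar H}J^\top,\qquad E=\bar EJ^\top .
\end{equation}

\begin{lemma}\label{l:reduce}
Let $N\in\bpi_{q,r}$.
\begin{enumerate}[label=\emph{(\alph*)}]
\item $\{V^\top Z:Z\in\calZ_r^\F(N;H,k)\}=\calZ_{\bar r}^\F(\bar N;\bar H,k)$.
\item $\calZ_r^\F(N;H,k)$ is nonempty if and only if $k\geq k_*$. Every $z\in\calC^\F(N;H,k_*)$ satisfies $z^*Nz\geq0$, $z^*N_Hz\geq0$ and $Ez=0$.
\item Let $k\geq\max\{1,k_*\}$ and $M\in\Sym{q+r}$, and assume that $M_{22}\leq0$ or $N_{22}<0$. If $\calZ_r(N;H,k)\subseteq\calZ_r^+(M)$, then $M=J\bar MJ^\top$ with $\bar M:=J^\top MJ$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a): We have $J^\top(x,Zx)=(x,V^\top Zx)$. So $Z$ solves the QMI of $N$ if and only if $V^\top Z$ solves that of $\bar N$. In addition, $(x,Zx)\in\ker H$ implies $(x,V^\top Zx)\in\ker\bar H$. By \eqref{e:rankdim} this proves the inclusion from left to right.

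Conversely, let $\bar Z$ belong to the right-hand side, and let the vectors $(x_i,\bar Zx_i)$ form a basis of $\calG(\bar Z)\cap\ker\bar H$. There are $y_i$ with $(x_i,y_i)\in\ker H$ and $V^\top y_i=\bar Zx_i$. The $x_i$ are independent, so some matrix $Z'$ satisfies $V^\top Z'=0$ and $Z'x_i=y_i-V\bar Zx_i$ for all $i$. Then $Z:=V\bar Z+Z'$ has $V^\top Z=\bar Z$ and $Zx_i=y_i$. Hence $Z\in\calZ_r^\F(N;H,k)$.

(b): Apply Theorem~\ref{t:cone} to $(\bar N,\bar H)$ and use (a) and \eqref{e:lift}.

(c): If $N_{22}<0$, then $J$ is orthogonal and there is nothing to prove. Let $M_{22}\leq0$. We adapt the rank-one perturbation argument of \cite[Thm.~4.11]{QMI} so that it respects the rank constraint. Take $Z\in\calZ_r(N;H,k)$ and $v\in\ker N_{22}$, and write $\hat Z:=\left[\begin{smallmatrix}I\\Z\end{smallmatrix}\right]$. Let $\eta^\top$ be a nonzero row of $H\hat Z$, or any nonzero row vector if $H\hat Z=0$. For every $t\in\R$, the matrix $Z+tv\eta^\top$ lies in $\calZ_r(N)$, and its rank in \eqref{e:rankdim} is at most $\max\{\rank H\hat Z,1\}\leq k$. Therefore
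\[
\hat Z^\top M\hat Z+t(a\eta^\top+\eta a^\top)+t^2(v^\top M_{22}v)\,\eta\eta^\top>0\quad\text{for all }t\in\R,
\]
where $a:=(M_{12}+Z^\top M_{22})v$. This forces $v^\top M_{22}v\geq0$, and thus $M_{22}v=0$. The coefficient of $t$ must then vanish, which gives $M_{12}v=a=0$. So $M$ annihilates $\{0\}\times\ker N_{22}$, that is, $M=JJ^\top MJJ^\top$.
\end{proof}

\section{Matrix S-lemmas with a rank constraint}\label{s:slemma}

We now look for conditions under which
\begin{equation}\label{e:incl}
\calZ_r(N;H,k)\subseteq\calZ_r^+(M).
\end{equation}
By definition, \eqref{e:incl} means that $z^\top Mz>0$ for all nonzero $z\in\calC(N;H,k)$. In view of Theorem~\ref{t:cone}(c), we need S-lemmas with two constraints.

\subsection{S-lemmas with two constraints on a vector}

The following two lemmas are known in essence. The first goes back to Fradkov and Yakubovich \cite{FY}. The second is a multiplier form of the topological alternative of Agrachev and Lerario \cite{AL}; see also \cite[Prop.~3.4]{BD}. Direct proofs of both are given in Appendix~\ref{s:app}.

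\begin{lemma}\label{l:complex}
Let $F_0,F_1,F_2\in\Sym d$. Suppose that $z^*F_0z>0$ for all nonzero $z\in\C^d$ with $z^*F_1z\geq0$ and $z^*F_2z\geq0$. Then $F_0-\alpha F_1-\gamma F_2>0$ for some $\alpha,\gamma\geq0$.
\end{lemma}

\begin{lemma}\label{l:real}
Let $F_0,F_1,F_2\in\Sym d$. Suppose that $z^\top F_0z>0$ for all nonzero $z\in\R^d$ with $z^\top F_1z\geq0$ and $z^\top F_2z\geq0$. Then there exist $p\geq1$, vectors $h_0,\dots,h_p\in\R^d$ with $h_p=-h_0$, and scalars $\alpha_j,\gamma_j\geq0$ such that
\[
F_0-\alpha_jF_1-\gamma_jF_2+h_{j-1}h_j^\top+h_jh_{j-1}^\top>0,\qquad j=1,\dots,p .
\]
\end{lemma}

We will also use the familiar penalty argument behind Finsler's lemma.

\begin{lemma}\label{l:penalty}
Let $\mathcal K\subseteq\R^d$ be a closed cone, and let $f$ and $g$ be quadratic forms with $g\geq0$ on $\mathcal K$. If $f(z)>0$ for all nonzero $z\in\mathcal K$ with $g(z)=0$, then $f+cg>0$ on $\mathcal K\setminus\{0\}$ for all large $c$.
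\end{lemma}

\begin{proof}
The compact sets $\{z\in\mathcal K:\|z\|=1,\ f(z)+cg(z)\leq0\}$ decrease with $c$ and have empty intersection. Hence they are empty for large $c$.
\end{proof}

\subsection{Necessary and sufficient conditions}

We are ready to state the main result. Recall that $k_*$, $N_H$ and $E$ are defined in \eqref{e:defs}. For $k<k_*$ the left-hand side of \eqref{e:incl} is empty, so we leave that case aside.

\begin{theorem}[Matrix S-lemma with a rank constraint]\label{t:main}
Let $M\in\Sym{q+r}$ and $N\in\bpi_{q,r}$, and assume that $M_{22}\leq0$ or $N_{22}<0$. Let $H$ be any real matrix with $q+r$ columns, and let $k\geq\max\{1,k_*\}$.
\begin{enumerate}[label=\emph{(\alph*)}]
\item If $k>k_*$, then \eqref{e:incl} holds if and only if $M-\alpha N\geq\beta\Lambda$ for some $\alpha\geq0$ and $\beta>0$.
\item If $k=k_*$, then \eqref{e:incl} holds if and only if there exist $p\geq1$, vectors $h_0,\dots,h_p\in\R^{q+r}$ with $h_p=-h_0$, and scalars $\alpha_j,\gamma_j,\mu\geq0$ and $\beta>0$ such that
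\begin{equation}\label{e:family}
M-\alpha_jN-\gamma_jN_H+\mu E^\top E+h_{j-1}h_j^\top+h_jh_{j-1}^\top\geq\beta\Lambda,\qquad j=1,\dots,p .
\end{equation}
\end{enumerate}
\end{theorem}

\begin{proof}
The `if' part of (a) is immediate. For the `if' part of (b), let $z=(x,Zx)$ with $Z\in\calZ_r(N;H,k_*)$ and $x\neq0$. Because $h_p^\top z=-h_0^\top z$, there is an index $j$ with $(h_{j-1}^\top z)(h_j^\top z)\leq0$. The $j$th inequality in \eqref{e:family} and Lemma~\ref{l:reduce}(b) give $z^\top Mz\geq\beta\|x\|^2>0$.

For the `only if' parts, assume \eqref{e:incl}. By Lemma~\ref{l:reduce}(c), $M=J\bar MJ^\top$. By Lemma~\ref{l:reduce}(a), the inclusion then holds for $(\bar M,\bar N,\bar H)$. If the asserted inequalities hold for these matrices, we multiply them by $J$ on the left and $J^\top$ on the right. In view of \eqref{e:lift}, this yields the inequalities for $(M,N,H)$. We may thus assume that $N_{22}<0$.

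If $k>k_*$, Theorem~\ref{t:cone}(b) shows that $z^\top Mz>0$ for all nonzero $z$ with $z^\top Nz\geq0$. Hence $\calZ_r(N)\subseteq\calZ_r^+(M)$, and Proposition~\ref{p:known} provides $\alpha$ and $\beta$.

If $k=k_*$, Theorem~\ref{t:cone}(c) shows that the restrictions of the forms $M$, $N$ and $N_H$ to $\ker E$ satisfy the hypothesis of Lemma~\ref{l:real}. We obtain $h_j\in\ker E$ with $h_p=-h_0$ and $\alpha_j,\gamma_j\geq0$ such that each matrix
\[
M-\alpha_jN-\gamma_jN_H+h_{j-1}h_j^\top+h_jh_{j-1}^\top
\]
is positive definite on $\ker E$. By Lemma~\ref{l:penalty}, adding $\mu E^\top E$ with $\mu$ large makes all $p$ matrices positive definite on $\R^{q+r}$. Then \eqref{e:family} holds for small $\beta>0$.
\end{proof}

Proposition~\ref{p:known} is the case $H=0$, in which $k_*=0$. The case $k=k_*$ is the relevant one for accurate data. Indeed, if one solution has rank exactly $k$ in \eqref{e:rankdim} and all other solutions are sufficiently close to it, then none of them has smaller rank.

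The inequalities \eqref{e:family} are LMIs only when the vectors $h_j$ are fixed, and we give no bound on $p$. Nevertheless, the inclusion can be tested efficiently.

\begin{corollary}\label{c:poly}
Under the assumptions of Theorem~\ref{t:main}, and for rational $M$, $N$ and $H$, the inclusion \eqref{e:incl} can be decided in time polynomial in the bit length of the input.
\end{corollary}

\begin{proof}
A rational basis $S$, the quantities in \eqref{e:defs} and the projector $\Omega:=JJ^\top=\diag(I,N_{22}N_{22}^\dagger)$ can be computed in polynomial time. Let $k=k_*$. By Lemma~\ref{l:reduce} and Theorem~\ref{t:cone}, \eqref{e:incl} holds if and only if $M=\Omega M\Omega$ and the equations
\[
\|z\|^2=1,\qquad z^\top Nz=s_1^2,\qquad z^\top N_Hz=s_2^2,\qquad z^\top Mz=-s_3^2
\]
have no solution with $z\in\im\Omega\cap\ker E$ and $s\in\R^3$. For $k>k_*$ the same is true with $N_H$ and $E$ replaced by zero. After choosing a rational basis of the subspace, we are left with four quadratic equations with rational coefficients. Real solvability of a fixed number of such equations is decidable in polynomial time \cite{GP}; see also \cite{Bar}.
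\end{proof}

\subsection{A single linear matrix inequality}

Taking $p=1$ and $h_0=0$ in \eqref{e:family} gives one LMI of the same size as that in Proposition~\ref{p:known}. The next theorem identifies what this LMI certifies and bounds its conservatism.

\begin{theorem}\label{t:lmi}
Let $M\in\Sym{q+r}$ and $N\in\bpi_{q,r}$, assume that $M_{22}\leq0$ or $N_{22}<0$, and let $k=k_*\geq1$. Consider the statements:
\begin{enumerate}[label=\emph{(\roman*)}]
\item $\calZ_r(N^{(\rho)};H,k)\subseteq\calZ_r^+(M)$ for $\rho=1+\sqrt2$.
\item $\left[\begin{smallmatrix}I\\Z\end{smallmatrix}\right]^*M\left[\begin{smallmatrix}I\\Z\end{smallmatrix}\right]>0$ for all $Z\in\calZ_r^\C(N;H,k)$.
\item There exist $\alpha,\gamma,\mu\geq0$ and $\beta>0$ such that
\begin{equation}\label{e:lmi}
M-\alpha N-\gamma N_H+\mu E^\top E\geq\beta\Lambda .
\end{equation}
\item $\calZ_r(N;H,k)\subseteq\calZ_r^+(M)$.
\end{enumerate}
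Then \emph{(i)} $\Rightarrow$ \emph{(ii)} $\Leftrightarrow$ \emph{(iii)} $\Rightarrow$ \emph{(iv)}.
\end{theorem}

\begin{proof}
Lemma~\ref{l:reduce}(b) shows that (iii) implies (ii). Both (i) and (ii) imply (iv), the former because $N^{(\rho)}\geq N$. Note also that $J^\top N^{(\rho)}J=\bar N^{(\rho)}$. In the two remaining implications we may therefore pass to $(\bar M,\bar N,\bar H)$, as in the proof of Theorem~\ref{t:main}, and assume that $N_{22}<0$.

Suppose that (ii) holds. By Theorem~\ref{t:cone}(c) with $\F=\C$, Lemma~\ref{l:complex} applies to the restrictions of $M$, $N$ and $N_H$ to $\ker E$. Together with Lemma~\ref{l:penalty} this gives (iii).

It remains to prove that (i) implies (ii). We do so in three steps, with $\rho=1+\sqrt2$.

\emph{Step 1: removing degeneracy.} Replacing $N$ by $N+\epsilon\Lambda$ replaces $N^{(\rho)}$ by $N^{(\rho)}+\rho^2\epsilon\Lambda$. As $\epsilon\downarrow0$, the compact sets $\calZ_r(N^{(\rho)}+\rho^2\epsilon\Lambda;H,k)$ decrease to $\calZ_r(N^{(\rho)};H,k)$. Since $\calZ_r^+(M)$ is open, (i) remains true for small $\epsilon>0$. The determinants of $S^\top(N+\epsilon\Lambda)S$ and $S^\top(N^{(\rho)}+\rho^2\epsilon\Lambda)S$ are nonzero polynomials in $\epsilon$, because both matrices are negative definite for $\epsilon$ sufficiently negative. Finally, (ii) for $N+\epsilon\Lambda$ implies (ii) for $N$.

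We may thus assume that $N\schur N_{22}>0$ and that $S^\top NS$ and $S^\top N^{(\rho)}S$ are nonsingular. The minimal rank may have dropped in the process, so we now only know that $k\geq k_*\geq k_*^{(\rho)}$, where $k_*^{(\rho)}$ is the minimal rank for $N^{(\rho)}$. If $k>k_*^{(\rho)}$, Theorem~\ref{t:main}(a) gives $M-\alpha N\geq M-\alpha N^{(\rho)}\geq\beta\Lambda$, and (ii) follows. So let $k=k_*=k_*^{(\rho)}$.

\emph{Step 2: the effect of dilation on the two constraints.} Write $N^{(\rho)}_H$ for the matrix $N_H$ formed from $N^{(\rho)}$. We claim that there are real $R_1,Q_1,R_2,Q_2\geq0$ with
\begin{equation}\label{e:split}
N=R_1-Q_1,\quad N^{(\rho)}=\rho^2R_1-Q_1,\qquad N_H=R_2-Q_2,\quad N_H^{(\rho)}\geq\rho^2R_2-Q_2 .
\end{equation}
The first two relations follow from \eqref{e:factor} with $R_1=\diag(N\schur N_{22},0)$.

For the other two, we may assume that $H$ has full row rank. Let $\tau\in\{1,\rho\}$ and $\Gamma_\tau:=H(N^{(\tau)})^{-1}H^\top$. The columns of $(N^{(\tau)})^{-1}H^\top$ are a basis of $\ker S^\top N^{(\tau)}$. This kernel is a complement of $\calS$, since $S^\top N^{(\tau)}S$ is nonsingular. So $Y:=\bbm S&(N^{(\tau)})^{-1}H^\top\ebm$ is nonsingular, and $Y^\top N^{(\tau)}Y=\diag(S^\top N^{(\tau)}S,\Gamma_\tau)$. Consequently, $\Gamma_\tau$ is nonsingular and has $q-\kappa(S^\top N^{(\tau)}S)=k$ positive eigenvalues. Moreover,
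\[
N_H^{(\tau)}=H^\top\Gamma_\tau^{-1}H,
\]
because both sides, multiplied by $Y$ on the right, equal $\bbm0&H^\top\ebm$.

By \eqref{e:factor}, $\Gamma_\tau=\tau^{-2}\Gamma'-\Gamma''$ with $\Gamma',\Gamma''\geq0$ independent of $\tau$. Two positive semidefinite matrices can be diagonalized by one congruence. After multiplying $H$ on the left by a nonsingular matrix, we therefore have
\[
N_H^{(\tau)}=H^\top\diag\Big(\frac{\tau^2}{a_i-\tau^2b_i}\Big)H,\qquad a_i,b_i\geq0 .
\]
We have $a_i-\rho^2b_i\leq a_i-b_i$, and each of these two lists has exactly $k$ positive entries and no zero entries. Hence $a_i-\rho^2b_i$ and $a_i-b_i$ have the same sign. It follows that
\[
\frac{\rho^2}{a_i-\rho^2b_i}\geq\frac{\rho^2}{a_i-b_i}\quad\text{if }a_i>b_i,\qquad
\frac{\rho^2}{a_i-\rho^2b_i}=\frac{-1}{b_i-\rho^{-2}a_i}\geq\frac{-1}{b_i-a_i}\quad\text{if }a_i<b_i .
\]
Collecting the positive terms of $N_H$ in $R_2$ and the negative terms in $-Q_2$ proves \eqref{e:split}.

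\emph{Step 3: from a complex to a real vector.} Suppose that (ii) fails. By Theorem~\ref{t:cone}(c), there is a nonzero $w\in\C^{q+r}$ with $w^*Mw\leq0$ and $w^*R_lw\geq w^*Q_lw$ for $l=1,2$. We will find a nonzero real $z$ such that
\begin{equation}\label{e:realz}
z^\top Mz\leq0,\qquad z^\top(\rho^2R_l-Q_l)z\geq0\quad(l=1,2).
\end{equation}
By \eqref{e:split} and Theorem~\ref{t:cone}(c), such a $z$ lies in $\calC(N^{(\rho)};H,k)$, which contradicts (i).

If $w$ is a multiple of a real vector, that vector satisfies \eqref{e:realz}. Otherwise $z(\theta):=\operatorname{Re}(e^{\mathrm i\theta/2}w)$ is nonzero for all $\theta$. For every real symmetric $F$,
\[
2z(\theta)^\top Fz(\theta)=w^*Fw+\operatorname{Re}(e^{\mathrm i\theta}w^\top Fw).
\]
We regard this as a function on the circle $\R/2\pi\mathbb Z$. For $F=M$ the constant term is nonpositive, so the function can be positive only on an open arc of length $\pi$. For $F=\rho^2R_l-Q_l$, put $a:=w^*R_lw$ and $b:=w^*Q_lw$. Then $a\geq b$ and $|w^\top Fw|\leq\rho^2a+b$, and hence
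\[
w^*Fw=\rho^2a-b\geq\frac{\rho^2-1}{\rho^2+1}(\rho^2a+b)\geq\frac1{\sqrt2}\,|w^\top Fw| .
\]
So this function can be negative only on an open arc of length $\pi/2$. Three open arcs of total length $2\pi$ do not cover the circle. For $\theta$ outside these arcs, $z(\theta)$ satisfies \eqref{e:realz}.
\end{proof}

\subsection{Limits of LMI conditions in the real case}

The constant in Theorem~\ref{t:lmi} cannot be replaced by a smaller one.

\begin{example}\label{ex:sharp}
Let $q=r=2$, $z=(x_1,x_2,y_1,y_2)$, $N=\diag(I,-I)$, $Hz=(x_2,y_2)$ and $k=1$. Fix $\rho$ with $1\leq\rho<1+\sqrt2=\tan(3\pi/8)$. For both $N$ and $N^{(\rho)}$ the minimal rank is $1$ and $E=0$. Moreover, $z^\top N_H^{(\tau)}z=\tau^2x_2^2-y_2^2$ for $\tau\in\{1,\rho\}$. Let $\mathcal V$ be the plane formed by the multiples of the vectors
\[
z(\varphi):=\big(\cos\varphi,\ \epsilon\cos(\varphi-\tfrac\pi4),\ \sin\varphi,\ \epsilon\sin(\varphi-\tfrac\pi4)\big).
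\]
For small $\epsilon>0$, the form $N^{(\rho)}$ is negative at $z(\varphi)$ for all $\varphi\in[3\pi/8,5\pi/8]$. The form $N_H^{(\rho)}$ is negative at $z(\varphi)$ for all $\varphi\in[5\pi/8,7\pi/8]$. So $z(\varphi)\in\calC(N^{(\rho)};H,1)$ requires $\varphi\in(-\pi/8,3\pi/8)$ modulo $\pi$. For those $\varphi$ we have $x_1^2-y_1^2+2x_1y_1=\sqrt2\cos(2\varphi-\pi/4)>0$. Define $M$ by
\[
z^\top Mz=x_1^2-y_1^2+2x_1y_1+c\operatorname{dist}(z,\mathcal V)^2 .
\]
By Lemma~\ref{l:penalty}, $\calZ_2(N^{(\rho)};H,1)\subseteq\calZ_2^+(M)$ for large $c$. However, for each of the forms $M$, $N$ and $N_H$ the values at $z(0)$ and $z(\pi/2)$ add up to zero, whereas for $\Lambda$ they add up to $1+\epsilon^2$. Hence \eqref{e:lmi} is infeasible.
\end{example}

This example uses the alternative $N_{22}<0$. We do not know the best constant if, in addition, $M_{22}\leq0$. Even then, some loss is in general unavoidable for any LMI, as we show next.

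A set is \emph{semidefinite representable} if it is a linear image of the solution set of an LMI. This property is preserved by intersections, sums, linear images, closures and passage to the dual cone \cite{NP}. We use the following form of Scheiderer's obstruction \cite{Sch}, due to Fawzi \cite[Thm.~3]{Faw}. Let $\mathcal A\subset\mathbb N^d$ be finite and downward closed, and suppose that some polynomial with exponents in $\mathcal A$ is nonnegative on $\R^d$ but not a sum of squares. Then the closed convex hull of $\{(u^a)_{a\in\mathcal A}:u\in\R^d\}$ is not semidefinite representable. That hull is an affine section of the dual of the cone of nonnegative polynomials with exponents in $\mathcal A$. So this cone is not semidefinite representable either.

\begin{proposition}\label{p:nolmi}
Let $N\in\bpi_{q,r}$ with $N_{22}<0$, and let $k=k_*$. Assume that $G$ is nonsingular with at least two positive and two negative eigenvalues, and that $N_H$ is indefinite of rank at least three. Then the set $\mathcal M$ of all $M\in\Sym{q+r}$ that satisfy $M_{22}\leq0$ and \eqref{e:incl} is not semidefinite representable.
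\end{proposition}

The assumptions hold, for instance, for $q=4$, $r=3$, $N=\diag(I,-I)$ and the constraint $\rank(Z-Z_0)\leq2$, where $Z_0$ has singular values $2,2,0$.

\begin{proof}
Suppose that $\mathcal M$ is representable. For a closed cone $\mathcal X$, let $\mathcal P(\mathcal X)$ be the set of quadratic forms that are positive on $\mathcal X\setminus\{0\}$. Take $\mathcal X:=\{z:z^\top Nz=z^\top N_Hz=0\}$. We claim that
\[
\mathcal P(\mathcal X)=\mathcal M+\operatorname{span}\{N,N_H\}.
\]
The inclusion from right to left follows from Theorem~\ref{t:cone}(c). Conversely, let $M\in\mathcal P(\mathcal X)$. By Lemma~\ref{l:penalty}, $M+c(N+N_H)$ is positive on $\calC(N;H,k)\setminus\{0\}$ for large $c$. Adding a further large multiple of $N$ preserves this property and makes the $(2,2)$ block negative definite. This proves the claim, so $\mathcal P(\mathcal X)$ is representable.

We have $\R^{q+r}=\calS\oplus\ker S^\top N$. The matrix $N_H$ annihilates the first summand. The matrix $N-N_H$ annihilates the second and restricts to $G$ on the first. By the inertia assumptions, there is an injective linear map $\Xi:\R^6\to\R^{q+r}$ under which $N-N_H$ and $N_H$ pull back to
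\[
tv_1-u_1u_2\qquad\text{and}\qquad\pm(tv_2-u_3^2)
\]
in the variables $(t,u_1,u_2,u_3,v_1,v_2)$. Let $\mathcal Y\subset\R^6$ be the common zero set of these two forms. The map $M\mapsto\Xi^\top M\Xi$ sends $\mathcal P(\mathcal X)$ into $\mathcal P(\mathcal Y)$. It is onto: extend a given form from $\im\Xi$ to $\R^{q+r}$, add a large multiple of $\operatorname{dist}(z,\im\Xi)^2$, and use Lemma~\ref{l:penalty}. Hence $\mathcal P(\mathcal Y)$ is representable. So is its closure, the cone of forms that are nonnegative on $\mathcal Y$.

The points of $\mathcal Y$ with $t\neq0$ are the nonzero multiples of the vectors $\zeta(u):=(1,u_1,u_2,u_3,u_1u_2,u_3^2)$, and they are dense in $\mathcal Y$. Indeed, a point with $t=0$ has $u_3=0$ and, say, $u_2=0$. After a small change we may assume $u_1\neq0$. The point is then the limit of $(t,u_1,tv_1/u_1,\sqrt{tv_2},v_1,v_2)\in\mathcal Y$ as $t\to0$ with $tv_2\geq0$.

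Substituting $\zeta(u)$ therefore maps the forms nonnegative on $\mathcal Y$ onto the nonnegative polynomials with exponents in $\mathcal A$, the set of exponents occurring in $\zeta(u)\zeta(u)^\top$. This cone of polynomials is thus representable. But $\mathcal A$ is downward closed, and it contains the exponents of the Choi--Lam polynomial
\[
u_3^4+u_1^2u_2^2+u_1^2+u_2^2-4u_1u_2u_3,
\]
which is nonnegative and not a sum of squares \cite{CL}. This contradicts Fawzi's theorem.
\end{proof}

\subsection{Comparison with related work}\label{s:comparison}

\subsubsection{Matrix S-lemmas and prior knowledge}
The strategy of reducing a matrix implication to a vector implication comes from \cite{QMI}. Theorem~\ref{t:cone} is the rank-constrained counterpart of \cite[Lem.~4.5]{QMI}. The extensions in \cite{KS,HCvW} go in other directions. They change the class of quadratic inequalities, and neither contain our results nor follow from them. Prior knowledge described by multipliers is combined with noisy data in \cite{BSA}, which leads to sufficient LMI conditions. Stabilizability and controllability are used as priors in \cite{SvWBH}, and affine priors are studied for analysis problems in \cite{ZXFHY}. We are not aware of an earlier necessary and sufficient condition for \eqref{e:incl} with a general rank constraint.

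\subsubsection{Low-rank approximation and interpolation}
Formulas for the smallest rank in a norm ball, such as Theorem~\ref{t:cone}(a), are variants of the Eckart--Young--Mirsky theorem; see \cite{SR}. Van der Veen \cite{vdV} parameterized all approximants of minimal rank in a spectral norm ball by means of indefinite inner products. For the unit ball with a prescribed zero block, Theorem~\ref{t:cone}(c) reduces to Lance's condition \cite{Lan} for mapping one vector to another by a triangular contraction. The theorem adds the treatment of general $N$ and $H$, including all degenerate cases, and the distinction between $k>k_*$ and $k=k_*$.

\subsubsection{Real and complex uncertainty}
A gap between real and complex uncertainty is known for quadratic stability with two uncertainty blocks \cite{PD}. Theorem~\ref{t:lmi} and Example~\ref{ex:sharp} show that a single rank constraint on a single block already creates such a gap, and they determine its worst-case size.

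\section{Applications to data-driven control}\label{s:appl}

We return to the setting of Section~\ref{s:motivation}, with $q=n$, $r=n+m$ and $N$ as in \eqref{e:N}. The true system is assumed to satisfy \eqref{e:prior}, so $k\geq k_*$ by Lemma~\ref{l:reduce}(b).

\subsection{Quadratic stabilization under a rank prior}

For $P\in\Sym n$, $L\in\R^{m\times n}$, $\beta\in\R$ and $\Psi\in\Sym{2n+m}$, define
\[
\mathcal L(P,L,\beta,\Psi):=\bbm P-\beta I&0&0&0\\0&-P&-L^\top&0\\0&-L&0&L\\0&0&L^\top&P\ebm-\bbm\Psi&0\\0&0\ebm .
\]

\begin{theorem}\label{t:stab}
Let $\Phi\in\bpi_{n,T}$ and $k\geq1$. Suppose that the data are generated with $W_-^\top\in\calZ_T(\Phi)$ by a system that satisfies \eqref{e:prior}.
\begin{enumerate}[label=\emph{(\alph*)}]
\item If $k>k_*$, the data are informative for quadratic stabilization under the prior if and only if they are so without it.
\item If $k=k_*$, the data are informative for quadratic stabilization under the prior if and only if there exist $P>0$, $L$, $\beta>0$, $p\geq1$, vectors $h_0,\dots,h_p$ with $h_p=-h_0$, and $\alpha_j,\gamma_j,\mu\geq0$ such that
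\begin{equation}\label{e:stabfamily}
\mathcal L\big(P,L,\beta,\ \alpha_jN+\gamma_jN_H-\mu E^\top E-h_{j-1}h_j^\top-h_jh_{j-1}^\top\big)\geq0,\qquad j=1,\dots,p .
\end{equation}
\item If $k=k_*$, a sufficient condition is the existence of $P>0$, $L$, $\beta>0$ and $\alpha,\gamma,\mu\geq0$ satisfying the LMI
\begin{equation}\label{e:stablmi}
\mathcal L\big(P,L,\beta,\ \alpha N+\gamma N_H-\mu E^\top E\big)\geq0 .
\end{equation}
This LMI is feasible whenever the data are informative for quadratic stabilization under the prior for the noise model $\Phi^{(\rho)}$ with $\rho=1+\sqrt2$.
\end{enumerate}
In \emph{(b)} and \emph{(c)}, the gain $K=LP^{-1}$ satisfies \eqref{e:lyap} for all $(A,B)\in\Sigma$ that obey \eqref{e:prior}.
\end{theorem}

\begin{proof}
Informativity under the prior means that \eqref{e:incl} holds for some matrix $M$ of the form \eqref{e:M} with $P>0$. Every such $M$ has $M_{22}\leq0$. Statement (a) now follows from Theorem~\ref{t:main}(a) and Proposition~\ref{p:known}.

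As in \cite{QMI}, put $L=KP$. The Schur complement of $\mathcal L(P,L,\beta,\Psi)$ with respect to its last diagonal block is $M-\beta\Lambda-\Psi$. Hence \eqref{e:stabfamily} is equivalent to \eqref{e:family}, and \eqref{e:stablmi} is equivalent to \eqref{e:lmi}. By Theorem~\ref{t:main}(b), this proves (b), the first part of (c), and the claim about $K$.

For the second part of (c), note that the noise model $\Phi^{(\rho)}$ replaces $N$ by
\[
N':=N+(\rho^2-1)\diag(\Phi\schur\Phi_{22},0).
\]
By \eqref{e:factor}, $N\schur N_{22}$ is the value of the quadratic matrix function of $N$ at the center of the ellipsoid. By \eqref{e:N}, it is then also a value of the quadratic matrix function of $\Phi$, and all such values are at most $\Phi\schur\Phi_{22}$. Thus $N'\geq N^{(\rho)}$. Informativity for $\Phi^{(\rho)}$ therefore gives statement (i) of Theorem~\ref{t:lmi}, and \eqref{e:lmi} follows.
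\end{proof}

For the energy bound $W_-W_-^\top\leq\epsilon^2I$, the model $\Phi^{(\rho)}$ simply replaces $\epsilon$ by $\rho\epsilon$. So \eqref{e:stablmi} loses at most a factor $1+\sqrt2$ in the noise level, whatever $n$, $m$ and $T$ are. In contrast, the loss caused by ignoring the prior is unbounded.

\begin{example}\label{ex:gain}
For $\sigma\geq1$, consider
\[
A_s=\bbm1&\sigma\\0&1\ebm,\qquad B_s=\bbm0\\1\ebm,
\]
with the prior $\rank(A-I)\leq1$, which says that the plant contains an integrator. Let $x(0)=(1,0)$, apply the inputs $0,1,0$, and suppose that the noise happens to be zero. Then
\[
D:=\bbm X_-\\U_-\ebm=\bbm1&1&1\\0&0&1\\0&1&0\ebm,\qquad D^{-1}=\bbm1&-1&-1\\0&0&1\\0&1&0\ebm .
\]
Under the bound $W_-W_-^\top\leq\epsilon^2I$, the set $\Sigma$ consists of the matrices $\bbm A_s&B_s\ebm+\Delta$ with $\|\Delta D\|\leq\epsilon$. The entries of every such $\Delta$ satisfy $|\delta_{ij}|\leq2\epsilon$.

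Without the prior, we may take $\delta_{21}=\pm\epsilon/\sqrt3$ and all other entries zero. For any $K$, the determinants of the two closed-loop matrices differ by $2\sigma\epsilon/\sqrt3$. If $\epsilon\geq\sqrt3/\sigma$, they cannot both lie in $(-1,1)$, so no gain stabilizes all of $\Sigma$.

Now impose the prior, and let $\epsilon\leq1/4$. Then $\sigma+\delta_{12}\geq\sigma/2$, so $A\neq I$ on $\Sigma$ and $k_*=1$. The prior reads $(\sigma+\delta_{12})\delta_{21}=\delta_{11}\delta_{22}$, which gives $|\sigma\delta_{21}|\leq2\epsilon$. In the coordinates $(x_1/\sigma,x_2)$ the system matrices become
\[
\bbm1+\delta_{11}&1+\delta_{12}/\sigma\\\sigma\delta_{21}&1+\delta_{22}\ebm,\qquad\bbm\delta_{13}/\sigma\\1+\delta_{23}\ebm .
\]
They differ entrywise by at most $2\epsilon$ from one controllable pair that does not depend on $\sigma$. Choose $P$ and $K$ satisfying \eqref{e:lyap} for that pair. By continuity there is an $\epsilon_0\in(0,1/4]$, independent of $\sigma$, such that the data are informative under the prior for all $\epsilon\leq\epsilon_0$. By Theorem~\ref{t:stab}(c), the LMI \eqref{e:stablmi} is feasible for all $\epsilon\leq\epsilon_0/(1+\sqrt2)$ and all $\sigma\geq1$. The noise level tolerated by \cite[Thm.~5.1]{QMI}, on the other hand, is at most $\sqrt3/\sigma$.
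\end{example}

\subsection{Computational complexity of the exact design problem}

The factor $1+\sqrt2$ can be avoided if one does not insist on an LMI. Assume that $N_{22}<0$, which is the case if $\Phi_{22}<0$ and $\bbm X_-^\top&U_-^\top\ebm^\top$ has full row rank. Define
\[
f(P,L):=\min\Big\{\lambda_{\min}\bbm P&AP+BL\\(AP+BL)^\top&P\ebm:(A,B)\in\Sigma\text{ satisfies }\eqref{e:prior}\Big\}.
\]
The minimum is taken over a nonempty compact set, and $f$ is concave and positively homogeneous. By a Schur complement, $f(P,L)>0$ if and only if $P>0$ and the pair $P$, $K=LP^{-1}$ meets Definition~\ref{d:inf}. Let the \emph{margin} $f^*$ be the maximum of $f$ over the Euclidean unit ball in the independent entries of $P$ and $L$. Then $0\leq f^*\leq1$, and the data are informative under the prior if and only if $f^*>0$.

\begin{proposition}\label{p:design}
In the setting of Theorem~\ref{t:stab}, let $N$ and $H$ be rational and $N_{22}<0$. For rational $\varepsilon\in(0,1)$, a pair $(P,L)$ with $f(P,L)\geq f^*-2\varepsilon$ can be computed in time polynomial in the bit lengths of $N$, $H$ and $\varepsilon$.
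\end{proposition}

\begin{proof}
For rational $P$, $L$ and $\delta$, we have $f(P,L)>\delta$ if and only if $P>\delta I$ and \eqref{e:incl} holds with
\[
M=\diag\Big(P-\delta I,\ -\bbm P\\L\ebm(P-\delta I)^{-1}\bbm P\\L\ebm^\top\Big).
\]
This can be decided in polynomial time by Corollary~\ref{c:poly}. By \eqref{e:factor}, every $Z\in\calZ_r(N)$ satisfies $\|Z+N_{22}^{-1}N_{21}\|^2\leq\|N_{22}^{-1}\|\,\|N\schur N_{22}\|$. This gives a bound on $|f(P,L)|$ of polynomial bit length. So bisection evaluates $f$ in time polynomial in the input and the number of required digits.

Given such an evaluation oracle for a concave function, the ellipsoid method \cite[Thm.~4.3.13]{GLS} finds, in polynomial time, a point whose value is at least the maximum over the ball of radius $1-\varepsilon$, minus $\varepsilon$. By homogeneity, this value is at least $(1-\varepsilon)f^*-\varepsilon\geq f^*-2\varepsilon$.
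\end{proof}

\section{Conclusions}\label{s:concl}

We have extended the strict matrix S-lemma of \cite{QMI}, under its original assumptions, to solutions that satisfy one rank constraint with bound $k\geq1$. A feasible constraint can matter only if $k$ is the smallest possible rank, and it then acts through the explicit matrices $N_H$ and $E$ (Theorems~\ref{t:cone} and \ref{t:main}). For rational data the resulting implication is decidable in polynomial time (Corollary~\ref{c:poly}). One LMI describes it exactly for complex variables, and up to a dilation by $1+\sqrt2$ for real variables (Theorem~\ref{t:lmi}). For stabilization from noisy data, this yields necessary and sufficient conditions under a rank prior (Theorem~\ref{t:stab}), and the tolerable noise level can grow by an unbounded factor (Example~\ref{ex:gain}).

Some questions remain open. One is the best constant in Theorem~\ref{t:lmi} when $M_{22}\leq0$. Another is whether an exact LMI exists for the special matrices \eqref{e:M}, which Proposition~\ref{p:nolmi} does not exclude. We have also not treated non-strict conclusions or several simultaneous rank constraints.

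\appendix
\section{Facts about three quadratic forms}\label{s:app}

Let $\calT:=\{\lambda\in\R^3:\lambda_i\geq0,\ \lambda_0+\lambda_1+\lambda_2=1\}$. Put $B_0:=F_0$, $B_1:=-F_1$, $B_2:=-F_2$ and $B(\lambda):=\sum_i\lambda_iB_i$. The hypotheses of Lemmas~\ref{l:complex} and \ref{l:real} say that $\max_iz^*B_iz>0$ for every nonzero complex, respectively real, vector $z$.

\begin{proof}[Proof of Lemma~\ref{l:complex}]
Suppose that no $B(\lambda)$ with $\lambda\in\calT$ is positive definite. By the minimax theorem, there is a real $X\geq0$ with $\tr X=1$ and $\tr B_iX\leq0$ for all $i$. Consider the compact convex set of positive semidefinite matrices for which these four traces take the same values as for $X$. The rank $s$ of an extreme point of this set satisfies $s(s+1)/2\leq4$ \cite{Pat}. So we may take $X=aa^\top+bb^\top$. Then $z=a+\mathrm ib$ is nonzero and $z^*B_iz=\tr B_iX\leq0$ for all $i$, a contradiction. Hence some $B(\lambda)$ is positive definite. Increase $\lambda_0$ slightly and divide by it.
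\end{proof}

\begin{proof}[Proof of Lemma~\ref{l:real}]
We will construct continuous paths $\lambda:[0,1]\to\calT$ and $g:[0,1]\to\R^d$ with
\begin{equation}\label{e:loop}
\lambda(1)=\lambda(0),\qquad g(1)=-g(0),\qquad B(\lambda(t))+g(t)g(t)^\top>0\ \text{ for all }t .
\end{equation}
This suffices. Indeed, for small $\epsilon>0$ we may add $\epsilon F_0$ to the inequality and divide by $\lambda_0(t)+\epsilon$. We obtain
\[
F_0-\alpha(t)F_1-\gamma(t)F_2+2h(t)h(t)^\top>0
\]
with continuous $\alpha,\gamma\geq0$ and continuous $h$ such that $h(1)=-h(0)$. By uniform continuity, the values at $t=j/p$ have the required properties when $p$ is large.

If some $B(\lambda)$ is positive definite, \eqref{e:loop} holds with constant $\lambda$ and $g=0$. So assume that the number $\nu(\lambda)$ of nonpositive eigenvalues of $B(\lambda)$ is at least one for all $\lambda\in\calT$. The set $O:=\{\lambda:\nu(\lambda)=1\}$ is open in $\calT$. On $O$ the smallest eigenvalue is simple, and its eigenspaces form a real line bundle $\ell$. If $\ell$ is nontrivial, there is a closed path in $O$ along which a continuous unit eigenvector $v(t)$ satisfies $v(1)=-v(0)$. Then \eqref{e:loop} holds with $g=cv$ for large $c$. We now assume that $\ell$ is trivial, which includes the case $O=\emptyset$, and derive a contradiction.

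\emph{Step 1: a space with connected fibers.} Let
\[
\mathcal K:=\{(\lambda,[z])\in\calT\times\R\mathbb P^{d-1}:z^\top B(\lambda)z\leq0\},
\]
and let $\pi:\mathcal K\to\calT$ be the projection. The space $\mathcal K$ is compact. Let $\vartheta$ be the tautological line bundle on $\mathcal K$, whose fiber at $(\lambda,[z])$ is $\R z$. Shrinking to zero the component of $z$ in the positive eigenspace of $B(\lambda)$ deformation retracts $\pi^{-1}(\lambda)$ onto a linear subspace $\R\mathbb P^{\nu(\lambda)-1}$. So $\pi^{-1}(\lambda)$ is nonempty and connected, and every real line bundle on it is trivial or isomorphic to $\vartheta$. Moreover, $\vartheta$ is trivial on $\pi^{-1}(\lambda)$ if and only if $\lambda\in O$.

For any $D\subseteq\calT$, the map $\pi^{-1}(D)\to D$ is closed and surjective with connected fibers. Hence every continuous function $\pi^{-1}(D)\to\{\pm1\}$ comes from a continuous function on $D$. Unit sections of a real line bundle differ by such signs. This has two consequences.
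\begin{enumerate}[label=(P\arabic*)]
\item A line bundle on $D$ whose pullback to $\pi^{-1}(D)$ is trivial is itself trivial.
\item For a line bundle $\eta$ on $\mathcal K$, the set $D(\eta)$ of all $\lambda$ such that $\eta$ is trivial on $\pi^{-1}(\lambda)$ is open. Over $\pi^{-1}(D(\eta))$, the bundle $\eta$ is the pullback of a line bundle on $D(\eta)$.
\end{enumerate}
For (P1), a global unit section of the pullback differs from pulled-back local unit sections by signs, so it descends to $D$. For (P2), a unit section over one fiber extends to a neighborhood of that fiber. By compactness, this neighborhood contains the preimage of a neighborhood of $\lambda$. The signs relating these local sections descend to $D(\eta)$ and serve as transition functions there.

\emph{Step 2: a line bundle on $\mathcal K$.} Define the continuous map $\phi:\R\mathbb P^{d-1}\to\calT$ by
\[
\phi_i([z]):=\frac{\max\{z^\top B_iz,0\}}{\sum_j\max\{z^\top B_jz,0\}} .
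\]
The denominator is positive by hypothesis, and $z^\top B(\phi([z]))z>0$. So $\psi(\lambda,[z]):=\phi([z])-\lambda$ has no zero on $\mathcal K$. It takes values in the plane parallel to $\calT$ with the origin removed. Let $\eta$ be the pullback under $\psi$ of the M\"obius bundle on this punctured plane.

By Step 1, the open sets $D(\eta)$ and $D(\eta\otimes\vartheta)$ cover $\calT$, and their intersection is $O$. Let $\eta_0$ and $\eta_1$ be the line bundles on these two sets provided by (P2). Pulling back along the section $\lambda\mapsto(\lambda,\ell_\lambda)$ of $\pi$ over $O$ shows that $\eta_1\cong\eta_0\otimes\ell\cong\eta_0$ on $O$. Thus $\eta_0$ and $\eta_1$ can be glued to a line bundle on $\calT$, which is trivial because $\calT$ is contractible. In particular $\eta_0$ is trivial, so $\eta$ is trivial over $\pi^{-1}(D(\eta))$.

\emph{Step 3: the boundary.} Let $b$ be the barycenter of $\calT$. For $(\lambda,[z])\in\pi^{-1}(\partial\calT)$ and $s\in[0,1]$, the vector $(1-s)\phi([z])+sb-\lambda$ is nonzero. For $s=0$ this was shown above, and for $s>0$ the point $(1-s)\phi([z])+sb$ is not on $\partial\calT$. Hence, over $\pi^{-1}(\partial\calT)$, we have $\eta\cong\pi^*\xi$, where $\xi$ is the pullback of the M\"obius bundle under $\lambda\mapsto b-\lambda$. This map is a homotopy equivalence from $\partial\calT$ to the punctured plane, so $\xi$ is nontrivial.

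On the other hand, $\pi^*\xi$ is trivial on each fiber, so $\partial\calT\subseteq D(\eta)$. By Step 2, $\pi^*\xi$ is then trivial. This contradicts (P1) and completes the proof.
\end{proof}

\end{document}
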